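# The extent of stochastic slowdown in structured populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic slowdown is the effect that a beneficial mutant, conditioned on fixation, can need more time to take over than a neutral one. We determine, up to logarithmic factors, how large it can be for the Moran birth-death process on unweighted undirected graphs with at most $N$ vertices, started from one uniformly placed mutant. For every fixed, frequency independent fitness $r>1$, the largest ratio of the conditional fixation time to its neutral value on the same graph is $N^{1/2+o(1)}$. If we also maximize over $r\ge1$, it is $N^{1+o(1)}$, and this remains true when the advantage may depend on the state of the population. On directed graphs the ratio can be exponential in $N$ at fixed $r$. The lower bounds come from refuges, in which selection protects the mutant but which it can rarely leave. The upper bounds rest on a comparison of sojourn times with and without selection. At fixed $r$, they show that any polynomial slowdown on an undirected graph accumulates while the inverse degrees of the mutant vertices sum to less than one.

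## 1. Introduction

Neutral evolution is the usual benchmark for the speed of a selective sweep, and one expects an advantageous mutant to beat it. Altrock et al. (2010) showed that this can fail, and called the effect stochastic slowdown. Altrock, Traulsen and Galla (2012) found it in $2\times2$ games and used sojourn times to locate the states in which the delay arises. In their Prisoner's Dilemma example the delay is about 4%, and it is confined to selection intensities of order $1/N$. Similar effects occur for weakly selected alleles in diploids (Mafessoni and Lachmann, 2015; Pfaffelhuber and Wakolbinger, 2018). These studies concern well-mixed populations with a frequency dependent bias.

In populations structured by a graph (Lieberman et al., 2005), fixation times behave in further unexpected ways (Hindersin and Traulsen, 2014; Altrock et al., 2017; Alcalde Cuesta et al., 2026). The work closest to ours is that of Brewster, Nowak and Tkadlec (2024). They observed numerically, on graphs with four vertices, that slowdown occurs even for constant mutant fitness $r$. They also bounded the fixation time by $N^6/\nu_{\min}^4$ steps, where $\nu_{\min}$ is the smallest neutral fixation probability of a vertex. For fixed $r\ne1$, absorption takes at most $N^{3+o(1)}$ steps on average on undirected graphs (Goldberg et al., 2020), whereas it can take exponentially long on directed ones (Díaz et al., 2016). These are absolute bounds. They do not determine how far a beneficial mutant can fall behind a neutral one in the same population.

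Here we answer this question for birth-death updating on unweighted graphs. Let $\Sigma(G,r)$ be the conditional average fixation time of a uniformly placed mutant on $G$, divided by its neutral value. With maxima taken over connected undirected graphs on at most $N$ vertices, we prove for large $N$ that

$$
c_r\frac{\sqrt N}{\log^2N}\le\max_G\Sigma(G,r)\le C_r\sqrt N\log N\qquad\text{for each constant } r>1,
$$

$$
c\,\frac{N}{\log^2N}\le\max_G\,\sup_{r\ge1}\Sigma(G,r)\le C\,N\log N .
$$

The last upper bound also holds for any state dependent fitness $r\ge1$. On directed graphs, $\Sigma$ can be as large as $e^{cN}$ for any fixed $r>1$. In structured populations, slowdown is therefore not tied to small populations, weak selection or frequency dependence.

Section 2 defines the model and compares sojourn times with their neutral counterparts. Section 3 explains the mechanism on a simple graph. Section 4 proves the general upper bounds and the remaining lower bounds, and Section 5 concludes. One estimate for the neutral process is proved in the Appendix. Table 1 collects the notation.

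| Symbol | Definition |
|---|---|
| $V$, $N$ | Vertex set and population size |
| $d_v$, $\Delta$ | Out-degree of $v$, and the largest out-degree |
| $S$ | Set of mutant vertices |
| $r=1+s$, $\bar f$ | Mutant fitness and average fitness |
| $\tau$ | Absorption time, in generations |
| $\phi_S$, $\nu(S)$ | Fixation probability with and without selection |
| $\mu(S)$, $Z$ | Weight $\sum_{v\in S}1/d_v$, and total weight $\mu(V)$ |
| $T$ | Neutral conditional average fixation time, in generations |
| $\Sigma$ | Slowdown factor |

*Table 1: Main symbols.*

## 2. Model

### General Setup

The population occupies a strongly connected directed graph $G$ with $N\ge2$ vertices and no loops or multiple edges. We call $G$ undirected if every edge is present in both directions. Wildtypes have fitness $1$ and mutants have fitness $r=r(S)\ge1$, which may depend on the state unless we call it constant. In each step, an individual is chosen with probability proportional to fitness, and its offspring replaces a uniformly chosen out-neighbor.

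This covers dominance games in which payoffs are collected from the whole population and the graph governs replacement. With the exponential fitness of Altrock et al. (2012), $r=\exp[\beta(\pi_A-\pi_B)]$, where $\beta$ is the selection intensity and $\pi_A,\pi_B$ are the payoffs of mutant and wildtype. For defectors in a Prisoner's Dilemma at fixed $\beta>0$, $r$ stays in a fixed interval $[r_0,R]$ with $r_0>1$ for all large $N$. Equal gains from switching give a constant $r$.

We let the steps occur at the times of an independent Poisson process of rate $N$. Mean times, conditional on fixation or not, are then mean numbers of steps divided by $N$. The slowdown factor is

$$
\Sigma(G,r)=\frac{\mathbb E[\tau\mid\text{fix}]}{\mathbb E^0[\tau\mid\text{fix}]},
$$

where the process starts from one uniformly placed mutant and the superscript $0$ denotes the neutral case $r=1$. A subscript $S$ or $v$ specifies the initial state. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $r_0$ and $R$ where these appear.

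Write

$$
a_v=\sum_{y\in S,\ y\to v}\frac1{d_y},\qquad b_v=\sum_{y\notin S,\ y\to v}\frac1{d_y},\qquad q_v=a_v+b_v .
$$

Note that $a_v\le\mu(S)$ and that $q_v$ does not depend on $S$. With $\bar f=1+(r-1)|S|/N\in[1,r]$, the generator $\mathcal L$ is given by

$$
\bar f\,\mathcal LF(S)=\sum_{v\notin S}ra_v\,[F(S\cup\{v\})-F(S)]+\sum_{v\in S}b_v\,[F(S\setminus\{v\})-F(S)]. \tag{1}
$$

Since $r/\bar f\ge1\ge1/\bar f$,

$$
\mathcal LF\ge\mathcal L^0F\qquad\text{whenever $F$ is increasing in $S$.} \tag{2}
$$

For a vector $w$, let $(Pw)_x$ be its average over the out-neighbors of $x$. Then

$$
\sum_{v\in V}a_vw_v=\sum_{x\in S}(Pw)_x . \tag{3}
$$

If $w\ge0$ and $W(S)=\sum_{v\in S}w_v$, then (1), (3) and $ra_v+b_v\ge q_v$ give

$$
\bar f\,\mathcal LW(S)\le\sum_{x\in S}\big[r(Pw)_x-q_xw_x\big]. \tag{4}
$$

### Fixation Probabilities and Lineages

The neutral process is a voter model, and we use its standard duality (Liggett, 1985). Each edge $y\to v$ carries a Poisson clock of rate $1/d_y$, at whose rings $v$ copies $y$. Backward in time, an ancestral lineage jumps from $v$ to $y$ at this rate. Lineages move independently until they meet, and then merge.

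Let $\nu$ be the stationary distribution of a lineage. Then $\nu(S)$ is the neutral fixation probability and $\mathcal L^0\nu=0$, so (2) gives $\phi_S\ge\nu(S)$. On an undirected graph, lineages are reversible and

$$
\nu_v=\frac1{Zd_v}\ge N^{-2},\qquad 1\le Z\le N .
$$

The weight $\mu=Z\nu$ is the potential of Díaz et al. (2014).

Start a lineage at every vertex, and let $\sigma$ be the time at which all have merged. The probability $\mathbb P^0_v(S_t=V)$ equals the probability that all lineages are at $v$ at time $t$. Summing over $v$ shows that, for a uniformly placed neutral mutant, the conditional fixation time has the law of $\sigma$. Thus

$$
T:=\mathbb E^0[\tau\mid\text{fix}]=\mathbb E\sigma ,
$$

and $\mathbb E^0_S\tau\le T$ for every $S$. If any two lineages meet within time $t$ with probability at least $p$, then $\mathbb P(\sigma>jt)\le N(1-p)^j$, and so

$$
T=O\big(t\,p^{-1}\log N\big). \tag{5}
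$$

### Sojourn Times

Sojourn times under selection are controlled by those of a single neutral mutant.

**Lemma 1.** *Let $g\ge0$ satisfy $g(\emptyset)=g(V)=0$ and $g(A\cup B)\le g(A)+g(B)$ for disjoint $A,B$. Put*

$$
\Lambda=\max_v\ \frac1{\nu_v}\,\mathbb E^0_v\int_0^\tau g(S_t)\,dt .
$$

*For every fitness $r(S)\ge1$, every initial state and every stopping time $\kappa\le\tau$,*

$$
\mathbb E_S\int_0^\kappa g(S_t)\,dt\le\Lambda\,\mathbb E_S\,\nu(S_\kappa).
$$

*Proof.* Let $H(S)=\mathbb E^0_S\int_0^\infty g(S_t)\,dt$, so that $\mathcal L^0H=-g$. For $v\notin S$, the neutral descendants of $S\cup\{v\}$ are the disjoint union of those of $S$ and those of $v$. Hence $H(S\cup\{v\})\le H(S)+\Lambda\nu_v$. The function $J=\Lambda\nu-H$ is therefore increasing, with $0\le J\le\Lambda\nu$. By (2), $\mathcal LJ\ge\mathcal L^0J=g$, and Dynkin's formula gives the claim. ∎

Taking $\kappa=\tau$ and $g=1$ on the transient states, we obtain for $S\neq\emptyset$

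$$
\mathbb E_S[\tau\mid\text{fix}]\le\frac{\mathbb E_S\tau}{\phi_S}\le\max_v\frac{\mathbb E^0_v\tau}{\nu_v}\le\frac T{\nu_{\min}} . \tag{6}
$$

In particular, $\Sigma\le1/\nu_{\min}$ on every graph.

## 3. A Simple Model: Slowdown in a Refuge

Consider a clique that receives a trickle of immigrants and sends out far fewer successful emigrants. Neutral mutants in the clique are soon washed out, so they contribute no long trajectories. Beneficial mutants can resist the immigration, as in the migration-selection balance of Haldane (1930). They then survive until an emigrant succeeds.

We call a set $A$ of $k\ge10$ vertices, with $k$ even, a *refuge* if any two of its vertices are joined in both directions, all have the same out-degree $d$, and

$$
\sum_{y\notin A,\ y\to v}\frac1{d_y}\le\frac2d\qquad\text{for all }v\in A .
$$

**Lemma 2.** *Let $A$ be a refuge of size $k$. Suppose that $r(S)\ge r_0>1$ in all states, and that*

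$$
k\log r_0\ge\max\{8,\ 5\log(2NT/\nu_{\min})\}.
$$

*Then $\phi_v\ge\frac12(1-r_0^{-1/2})$ for every $v\in A$.*

*Proof.* The number $i=|S\cap A|$ increases at rate at least $r_0\,i(k-i)/(d\bar f)$ and decreases at rate at most $i(k-i+2)/(d\bar f)$. For $0<i\le k/2$, the second rate is at most $(1+4/k)/r_0\le\lambda:=r_0^{-1/2}$ times the first. So $\lambda^i$ is a supermartingale in this range, and the probability of hitting $0$ before $k/2$ is at most $\lambda^i$.

Starting from $v$, the value $k/2$ is therefore reached with probability at least $1-\lambda$. After that, extinction requires a jump from $k/2$ to $k/2-1$ that is followed by a visit to $0$ before a return to $k/2$. By (6), the mean number of remaining steps is at most $NT/\nu_{\min}$. Extinction thus has conditional probability at most

$$
\lambda^{k/2-1}NT/\nu_{\min}\le r_0^{-k/5}NT/\nu_{\min}\le\tfrac12 . \qquad\blacksquare
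$$

On a large undirected graph with $T=O(N\log N)$, the condition on $k$ holds as soon as $k\log r_0\ge25\log N$.

To make neutral evolution fast we use expanders. There is $\gamma>0$ such that, for every large $m$, some 6-regular graph on $m$ vertices has at least $\gamma j$ edges leaving every set of $j\le m/2$ vertices (Bollobás, 1988). By Cheeger's inequality its relaxation time is bounded, so its mean hitting times are $O(m)$. The mean meeting time of two independent copies of a reversible continuous-time chain is at most the largest mean hitting time (Aldous and Fill, 2002, Proposition 14.5), so it is $O(m)$ as well.

**Lemma 3.** *Let $V$ be split into at most five classes, ordered from left to right, such that the class of a lineage is a birth-death chain. Fix $\alpha>0$ and suppose the following.*

- *In each class but the last, the rate to the right is at least $\alpha/n$ and at least the rate to the left.*
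- *The last class is left at rate at most $1/n$, consists of vertices of degree $7$, and induces an expander on at most $n/\alpha$ vertices.*

*Then $T=O(n\log N)$, with a constant depending on $\alpha$.*

*Proof.* With probability at least $2^{-4}$, a lineage changes class only to the right until it reaches the last class. Given this, the mean duration is at most $4n/\alpha$. So it arrives by time $t_1=8n/\alpha$ with probability at least $2^{-5}$. For any $t_2$, it then stays until time $t_1+t_2$ with probability at least $e^{-(t_1+t_2)/n}$.

The exit rate is the same at all vertices of the last class. Conditioned on staying, the lineage is therefore a simple random walk of rate $6/7$ on the expander. For a suitable $t_2=O(n)$, two such walks meet during $[t_1,t_1+t_2]$ with probability at least $1/2$. Now apply (5). ∎

For our first example, let $n$ be even. Take a clique $A$ and an expander $B$, each with $n$ vertices, and join one further vertex $z$ to all of them. Then $N=2n+1$, and the degrees are $n$ on $A$, $2n$ at $z$, and $7$ on $B$.

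**Proposition 4.** *On this graph, for large $n$ and constant fitness $r=1+s$ with $50(\log N)/n\le s\le1$,*

$$
\Sigma\ge\frac{c}{s\log N}.
$$

*In particular, $\Sigma\ge cN/\log^2N$ at the lower end of this range.*

*Proof.* A lineage moves from $A$ to $z$, and from $B$ to $z$, at rate $1/(2n)$. From $z$ it moves to $A$ at rate $1$ and to $B$ at rate $n/7$. Lemma 3 gives $T=O(n\log N)$. The clique is a refuge with $n\log r\ge ns/2\ge25\log N$, so Lemma 2 gives $\phi_v\ge s/8$ for $v\in A$.

Let $i=|S\cap A|$ and $j=|S\cap B|$, and stop the process when $j\ge1/s$. Until then $j\le n/2$. Put

$$
F_1=1-r^{-i},\qquad F_2=1-r^{-2j}+\frac{42s}n\mathbf 1_{\{z\in S\}} .
$$

The contributions to $\bar f\mathcal LF_1$ and $\bar f\mathcal LF_2$ are as follows.

- Edges inside $A$ contribute $0$.
- Each edge inside $B$ between different types contributes $-\frac17r^{-2j}(r^2-1)(1-1/r)\le-s^2/(7e^2)$. There are at least $\gamma j$ such edges.
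- If $z$ is a mutant, its offspring contribute at most $s$ for $F_1$ and $2s$ for $F_2$. Since $b_z\ge n/14$, the replacement of $z$ contributes at most $-3s$ for $F_2$.
- If $z$ is a wildtype, its offspring only lower $F_1$ and $F_2$. Its replacement contributes at most $84si/n^2+12sj/n$ for $F_2$.

As $sn\to\infty$, the second item outweighs the term $12sj/n$. Also $F_1\ge i/(2n)$ by concavity. Hence

$$
\mathcal L(F_1+F_2)\le\frac{168s}nF_1,\qquad\mathcal LF_2\le\frac{168s}nF_1 .
$$

For any single mutant, $F_1+F_2\le2s$. Let $t_0=\varepsilon n/s$ with $\varepsilon\le1/168$. By Gronwall's inequality, the stopped process satisfies $\mathbb E_v(F_1+F_2)\le2es$ up to time $t_0$. The process is stopped before fixation, and then $F_2\ge3/4$. So $\mathbb P_v(\text{fix by }t_0)\le8s$ for every $v$.

For $v\in A$, $F_2$ starts at zero, and the second inequality gives $\mathbb P_v(\text{fix by }t_0)\le C\varepsilon s$. For a small fixed $\varepsilon$, it follows that $\mathbb P_v(\text{fix after }t_0)\ge s/16$. The clique contains more than a third of all vertices, so $\mathbb P(\tau>t_0\mid\text{fix})\ge c$. Therefore $\mathbb E[\tau\mid\text{fix}]\ge cn/s$. ∎

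## 4. Results and Discussion

Graphs in this section are undirected, except in Theorem 9.

### Neutral Evolution

**Lemma 5.** *On every connected undirected graph, and for every vertex $v$:*

1. $T\ge\max\{\frac12,\frac12\log N\}$ *and* $Z\le12T$;
2. $\mathbb E^0_v\int_0^\tau\mu(S_t)\,dt\le9T/d_v$;
3. $\mathbb E^0_v\tau\le(72T+256\Delta\log_2\Delta)/d_v$.

*Proof.* Two lineages merge only when an occupied vertex reproduces. So $k$ lineages merge at total rate at most $k$, and $T\ge\sum_{k=2}^N1/k$. This gives the first bound.

Two independent stationary lineages coincide initially with probability $\sum_v\nu_v^2\le1/Z$. They separate, and hence meet, at mean rate $2\sum_v\nu_v^2q_v\le2/Z$, where we used $q_v\le d_v$. They have met by time $2T$ with probability at least $1/2$. Thus $1/2\le(1+4T)/Z$, and $Z\le12T$.

For part 2, let $h(t)=\mathbb P(\sigma\le t)$ and let $p_t$ be the transition kernel of a lineage. We use the standard bound on separation distance (Aldous and Fill, 2002, Chapter 4). By reversibility, the Cauchy–Schwarz inequality and the coupling provided by merging,

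$$
\frac{p_{2t}(x,v)}{\nu_v}=\sum_y\frac{p_t(x,y)\,p_t(v,y)}{\nu_y}\ge\Big(\sum_y\min\{p_t(x,y),p_t(v,y)\}\Big)^2\ge h(t)^2 .
$$

Requiring all lineages to merge by time $t$ and to be at $v$ at time $3t$ gives $\mathbb P^0_v(S_{3t}=V)\ge\nu_vh(t)^3$. Since $\nu(S_t)$ is a neutral martingale,

$$
\mathbb E^0_v\int_0^\tau\nu(S_t)\,dt=\int_0^\infty\big[\nu_v-\mathbb P^0_v(S_t=V)\big]dt\le3\nu_v\int_0^\infty(1-h^3)\,dt\le9T\nu_v .
$$

Multiplying by $Z$ proves part 2. Part 3 is proved in the Appendix. ∎

### Arbitrary Selection

**Theorem 6.** *On every connected undirected graph, and for every fitness $r(S)\ge1$,*

$$
\Sigma\le72Z+3072\,\Delta\log_2\Delta=O(N\log N).
$$

*Proof.* By (6) and Lemma 5(3), $\mathbb E[\tau\mid\text{fix}]\le Z(72T+256\Delta\log_2\Delta)$. Divide by $T$ and use $Z\le12T$ in the second term. ∎

Proposition 4 attains this order up to a factor $\log^3N$, with a constant fitness. So frequency dependence cannot raise the worst-case exponent.

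### Fixed Selection

At fixed $s$, a refuge needs only logarithmically many vertices. If these have high degree, the mutants in it have very small weight, and they escape very slowly. The next proof shows that there is a limit to this. Below a weight of order $\Delta^{-1/2}$, mutants interfere so little that they behave like a branching process, which cannot remain at a steady size.

**Theorem 7.** *On every connected undirected graph, and for constant fitness $r=1+s\in(1,R]$,*

$$
\Sigma\le C\Big(\frac{\sqrt\Delta}s+\log N\Big)\log N,
$$

*where $C$ depends only on $R$. In particular, $\Sigma=O(\sqrt N\log N)$ for fixed $r>1$.*

*Proof.* All estimates below hold for every nonempty initial state. For $m\ge1$, let $\kappa_m$ be the first time at which the process is absorbed or $\mu\ge m$. Apply Lemma 1 with $g=\mu\mathbf 1_{\{S\ne V\}}$, for which $\Lambda\le9TZ$ by Lemma 5(2). Jumps of $\mu$ are at most one, so

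$$
\mathbb E_S\int_0^{\kappa_m}\mu(S_t)\,dt\le9T(m+1)\le18mT. \tag{7}
$$

*Step 1: Branching process weights.* Consider the map $u\mapsto rPu/(q+rPu)$ on $[0,1]^V$, defined coordinatewise. It is continuous and increasing. It sends the vector with entries $s/(rd_v)$ to the vector with entries $s/(d_v+s)\ge s/(rd_v)$. Iterating gives a fixed point $u$ with $s/(rd_v)\le u_v<1$. With $w_v=-\log(1-u_v)$, the fixed point equation reads

$$
r(Pu)_v=q_vu_ve^{w_v}. \tag{8}
$$

This is the survival equation of the usual branching approximation (compare Barton, 1993). Put $\varepsilon=s/(rN)$. Since $e^{w_v}=1+r(Pu)_v/q_v$ and $q_v\ge1/N$,

$$
\varepsilon\le u_v\le w_v\le\log(1+rN).
$$

*Step 2: A Lyapunov function.* Let

$$
X(S)=\varepsilon+\sum_{v\in S}w_v,\qquad\Gamma(x)=\log\frac x{(1+x)^2}.
$$

The bounds on $w$ and Lemma 5(1) give $|\Gamma(X)|\le C(\log N+1/s)\le CT/s$. Moreover,

$$
\Gamma'(x)=\frac{1-x}{x(1+x)},\qquad\Gamma'(x)+\Gamma''(x)=-\frac{x^3-x^2+x+1}{x^2(1+x)^2}\le-\frac1{2x^2},
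$$

because the numerator is at least $x^2+1\ge(1+x)^2/2$. For $x,y>0$,

$$
\Gamma(y)-\Gamma(x)=\Gamma'(x)(1-e^{x-y})-D(x,y),\qquad D(x,y)=\int_y^x|\Gamma'(\xi)+\Gamma''(\xi)|\,(e^{\xi-y}-1)\,d\xi,
$$

as one checks by differentiating in $x$. Here $D\ge0$ always, and $D(x,y)\ge(x-y)^2/(4x^2)$ for $y<x$.

Insert this in (1). By (3) and (8), the coefficient of $\Gamma'(X)$ is

$$
\sum_{v\notin S}ra_vu_v-\sum_{v\in S}b_vu_ve^{w_v}=\sum_{v\in S}a_vu_v(e^{w_v}-r).
$$

Only edges between two mutants remain on the right. Recall that $a_v\le\mu$, $\sum_{v\in S}u_v\le X$ and $|\Gamma'(X)|\le1/X$. If $X\ge1$, then $\Gamma'(X)\le0$, and its product with this coefficient is at most $r\mu$. If $X<1$, then $\Gamma'(X)>0$ and $e^{w_v}\le e$ on $S$, so the product is at most $e\mu$. Keeping only the terms $D$ that belong to the loss of a mutant, we find

$$
\bar f\,\mathcal L\Gamma(X)\le3r\mu-\frac1{4X^2}\sum_{v\in S}b_vw_v^2 . \tag{9}
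$$

*Step 3: Dilute states.* Call $S$ *dilute* if $0<\mu(S)\le(2\Delta)^{-1/2}$. In a dilute state, every $v\in S$ satisfies

$$
|S|\le\Delta\mu\le\frac1{2\mu}\le\frac{d_v}2 .
$$

At least half of the neighbors of $v$ are therefore wildtypes, and $b_v\ge d_v/(2\Delta)$. By Cauchy–Schwarz,

$$
\sum_{v\in S}d_vw_v^2\ge\frac1\mu\Big(\sum_{v\in S}w_v\Big)^2\ge\frac{X^2}{4\mu}.
$$

The term subtracted in (9) is thus at least $1/(32\Delta\mu)\ge1/(32\sqrt\Delta)$. In all states, then,

$$
\mathcal L\Gamma(X)\le3r\mu-\frac{\mathbf 1_{\{S\text{ dilute}\}}}{32r\sqrt\Delta}.
$$

By Dynkin's formula and (7), the mean sojourn time in dilute states before $\kappa_m$ is at most $C\sqrt\Delta\,(1/s+m)T$. By (7) alone, the mean sojourn time in the other states is at most $18\sqrt{2\Delta}\,mT$. For $m_0=1+6/\log r\le C/s$ we obtain

$$
\mathbb E_S\kappa_{m_0}\le C\sqrt\Delta\,T/s. \tag{10}
$$

*Step 4: The sweep.* The process $r^{-\mu(S_t)}$ is a supermartingale (Giakkoupis, 2016; Goldberg et al., 2020). Indeed, by convexity, an edge between a mutant $x$ and a wildtype $y$ contributes

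$$
\frac r{d_x}(r^{-1/d_y}-1)+\frac1{d_y}(r^{1/d_x}-1)\le\frac{r(1/r-1)+(r-1)}{d_xd_y}=0
$$

to $\bar f\,r^{\mu}\mathcal Lr^{-\mu}$.

Put $m_j=2^jm_0$. The probability that, for some $j$, the weight reaches $m_j$ and later falls to $m_j/2$ or below is at most $\sum_{j\ge0}e^{-3\cdot2^j}<1/4$. Outside this event,

$$
\tau\le\kappa_{m_0}+\sum_{j:\ m_j\le N}\frac2{m_j}\int_{\kappa_{m_j}}^{\kappa_{m_{j+1}}}\mu(S_t)\,dt. \tag{11}
$$

By (7), each summand has mean at most $72T$. By (10) and Markov's inequality, there is $t_*\le C(\sqrt\Delta/s+\log N)T$ with $\mathbb P_S(\tau>t_*)\le1/2$ for all $S$. The Markov property then gives $\mathbb P_S(\tau>jt_*)\le2^{-j}$. As $\phi_S\ge N^{-2}$,

$$
\mathbb E_S[\tau\mid\text{fix}]\le t_*\sum_{j\ge0}\min\{1,N^22^{-j}\}\le Ct_*\log N. \qquad\blacksquare
$$

The proof also locates the delay. The sojourn time in states with $\mu\ge1$ satisfies (11) with the first term replaced by $\int_0^{\kappa_{m_0}}\mu\,dt$. Repeating the last argument bounds its conditional mean by $C(1/s+\log N)T\log N$. At fixed $r$, any polynomial slowdown therefore accumulates in states with $\mu<1$. In the well-mixed games of Altrock et al. (2012), by contrast, the extra time is spent close to fixation.

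### Two Extremal Examples

The exponent $1/2$ in Theorem 7 cannot be improved. A single family of graphs shows this for a whole range of fitnesses.

**Theorem 8.** *Let $1<r_0\le R$. For every large $n$ there is a connected undirected graph with $N=\Theta(n^2)$ vertices on which*

$$
\Sigma\ge c\,\frac{\sqrt N}{\log^2N}
$$

*for every fitness, constant or not, with $r_0\le r(S)\le R$.*

*Proof.* We attach many small refuges to a layered graph. Layers of very different degrees also underlie the suppressors of Giakkoupis (2016) and Goldberg et al. (2020).

Let $K=\lceil28R^2\rceil$, and let $k$ be the least even integer with $k\log r_0\ge75\log n$. There are five classes, whose sizes are given in the table below. The edges are as follows.

- $V_1$ consists of $\lfloor n/k\rfloor$ disjoint cliques of size $k$.
- Every vertex of $V_2$ is joined to all of $V_1$ and all of $V_3$.
- $V_3$ is partitioned into blocks of size $n$, and each vertex of $V_4$ is joined to its own block.
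- A perfect matching joins $V_4$ to $V_5$, and $V_5$ carries an expander.

The table also lists the degrees $\delta_j$ and the rates at which a lineage changes class.

| Class | Size | Degree $\delta_j$ | Rate to the left | Rate to the right |
|---|---|---|---|---|
| $V_1$ | $n_1\in[n/2,n]$ | $Kn+k-1$ | none | $Kn/\delta_2\in[\frac1{2Kn},\frac1{Kn}]$ |
| $V_2$ | $Kn$ | $K^2n^2+n_1$ | $n_1/\delta_1\le1/K$ | $K^2n^2/\delta_3\ge Kn/2$ |
| $V_3$ | $K^2n^2$ | $Kn+1$ | $Kn/\delta_2\le1/(Kn)$ | $1/(n+1)$ |
| $V_4$ | $K^2n$ | $n+1$ | $n/\delta_3\le1/K$ | $1/7$ |
| $V_5$ | $K^2n$ | $7$ | $1/(n+1)$ | none |

Lemma 3 gives $T=O(n\log n)$. Each clique of $V_1$ is a refuge, since $1/(Kn)\le2/\delta_1$. Also $k\log r_0\ge25\log N$, since $N\le n^3$ for large $n$. By Lemma 2, $\phi_v\ge c$ on $V_1$.

Put $w_v=(2R)^{5-j}/\delta_j$ for $v\in V_j$, $j=2,\dots,5$, and allow any values $w_v\in[0,1]$ on $V_1$. Write $\lambda_j^-$ and $\lambda_j^+$ for the left and right rates in the table. For $x\in V_j$ with $j=3,4$,

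$$
\delta_j\big[r(Pw)_x-q_xw_x\big]\le(2R)^{5-j}\big(2R^2\lambda_j^--\tfrac12\lambda_j^+\big)\le0,
$$

because $\lambda_j^+/\lambda_j^-\ge K/7\ge4R^2$. For $x\in V_2$, the corresponding quantity is at most $Rn_1-4R^3\lambda_2^+\le0$. So the three middle classes make no positive contribution to (4). We use this twice.

First take $w=1$ on $V_1$. Then $W$ is a supermartingale until $S$ meets $V_1\cup V_5$, at which time $W\ge1/7$. Hence $\phi_v\le7w_v$ for every $v$, and

$$
\sum_v\phi_v=O(n).
$$

Next, start from a vertex $v$ in one refuge $A$. Take $w=0$ on $A$ and $w=1$ on $V_1\setminus A$. Until $S$ meets $(V_1\setminus A)\cup V_5$, only the vertices of $A$ can contribute positively to (4), and $\mathcal LW\le8R^4k/\delta_2$. Therefore

$$
\mathbb P_v(\text{fix by }t)\le56R^4kt/\delta_2 .
$$

For $t_0=\varepsilon n^2/\log n$ with a small fixed $\varepsilon$, this is at most $\phi_v/2$. Consequently

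$$
\mathbb E[\tau\mid\text{fix}]=\frac{\sum_v\mathbb E_v[\tau;\text{fix}]}{\sum_v\phi_v}\ge\frac{c\,n_1t_0}{Cn}\ge\frac{c'n^2}{\log n}.
$$

Dividing by $T=O(n\log n)$ completes the proof. ∎

Theorem 8 applies in particular to defectors in any Prisoner's Dilemma as described in Section 2, at any fixed selection intensity.

With one-way edges there is no polynomial limit. Exponential absorption times on directed graphs are known (Díaz et al., 2016; Brewster et al., 2024), and we borrow the device of a path that is under pressure from the side. What is new is that the neutral process on the same graph is fast.

**Theorem 9.** *Let $1<r_0\le R$. There are arbitrarily large strongly connected directed graphs with $T=O(N\log N)$ on which $\Sigma\ge e^{cN}$ for every fitness with $r_0\le r(S)\le R$.*

*Proof.* Let $K=\lceil2R\rceil$, let $\ell$ be large, and let $k$ be the least even integer with $k\log r_0\ge6\ell\log(K+1)$. Take a clique $A$ of size $k$ and a path $p_1\to\dots\to p_\ell\to p_{\ell+1}=o$. Every vertex of $A$ has an edge to $p_1$. Each $p_i$ with $i\le\ell$ has $K$ helper vertices, whose only out-edge leads to $p_i$. Finally, $o$ has an edge to every helper and to every vertex of $A$. Then $N=\Theta(\ell)$.

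A lineage reaches $A$ or a helper in mean time $O(1)$, and from there it jumps to $o$ at rate $1/d_o$. With probability $1/(K+1)$ it then passes through $p_\ell$ to a prescribed helper of $p_\ell$, in mean time $O(1)$. It leaves this helper at rate $1/d_o$. From any start, it is therefore at this helper at time $2d_o$ with probability at least $c$. Two independent lineages are both there with probability at least $c^2$, so (5) gives $T=O(N\log N)$.

A lineage can get from any vertex to any other in at most $\ell+3$ jumps, of which all but two have rate $1$ and all have rate at least $1/N$. For a jump from $v$ to $y$, stationarity gives $\nu_yq_y\ge\nu_v/d_y$, and $q_y\le K+1$. Starting at a vertex with $\nu_v\ge1/N$, we find $\nu_{\min}\ge N^{-3}(K+1)^{-\ell-3}$. The clique is a refuge and Lemma 2 applies, so $\phi_v\ge c$ on $A$.

Start with a mutant in $A$. Until $o$ becomes a mutant, all helpers are wildtypes. A mutant at $p_i$ is then replaced by a wildtype at rate at least $K/\bar f$, and reproduces onto $p_{i+1}$ at rate at most $R/\bar f$. Since $K\ge2R$, the function $W=\sum_{i=1}^{\ell+1}2^i\mathbf 1_{\{p_i\in S\}}$ satisfies $\mathcal LW\le2R$ during this period. Hence $\mathbb P_v(\text{fix by }t)\le Rt\,2^{-\ell}$ for $v\in A$. As $|A|\ge cN$, it follows that $\mathbb E[\tau\mid\text{fix}]\ge c\,2^\ell$. ∎

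## 5. Conclusions

Population structure can turn stochastic slowdown from a small correction into an effect that grows with the population. For birth-death updating on unweighted undirected graphs, the worst-case exponent is $1/2$ at any fixed constant advantage, and $1$ when the advantage may depend on $N$. On directed graphs the growth can be exponential. In all three examples, selection keeps the mutant alive in a region from which a neutral mutant would soon be removed. A neutral time scale is thus not a safe upper estimate for the duration of a sweep, and Theorems 6 and 7 bound the error on undirected graphs.

Several questions remain open. Our upper and lower bounds for undirected graphs differ by a factor $\log^3N$, and the examples are asymptotic, with constants that we have not optimized. We have not determined the exponent for a prescribed advantage $s=N^{-a}$ with $0<a<1$. The bound of Theorem 7 is proved only for constant fitness, and it is natural to ask whether it extends to all $2\times2$ dominance games at fixed selection intensity.

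## Appendix: The Lifetime of a Neutral Mutant

We prove Lemma 5(3). Throughout, the process is neutral and $\mu_t=\mu(S_t)$, which is a martingale. By Lemma 5(2), a mutant started at $v$ spends mean time at most $72T/d_v$ in transient states with $\mu\ge1/8$. It remains to treat states of small weight.

*Replacement of a single mutant.* Suppose that $v\in S_0$ and $\mu_0<1/4$. We claim that the mean time until $v$ is a wildtype or $\mu\ge1/4$ is at most $8\Delta/d_v$. This needs an argument because $v$ may be shielded by mutant neighbors.

Call $y$ *hot* if $q_y\ge1/2$, and let $\theta$ be the indicator vector of the hot vertices. Put $M_{yx}=1/d_x$ if $y$ is not hot and $x$ is a neighbor of $y$, and $M_{yx}=0$ otherwise. The row sums of $M$ are at most $1/2$, so $U=(I-M)^{-1}$ is nonnegative with row sums at most $2$. The degree vector satisfies $(I-M)d\le\Delta\theta$, and hence $U\theta\ge d/\Delta$.

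Let $\eta_y=\mathbf 1_{\{y\notin S\}}$, so that $\mathcal L^0\eta_y=(1-\eta_y)b_y-\eta_ya_y$. If $y$ is not hot, this equals $b_y-q_y\eta_y\ge(M\eta)_y-\eta_y$. If $y$ is hot and $\mu<1/4$, then $a_y\le1/4\le b_y$, and it is at least $1/4-\eta_y$. Thus, while $\mu<1/4$,

$$
\mathcal L^0\eta\ge\tfrac14\theta-(I-M)\eta,\qquad\text{and so}\qquad\mathcal L^0(U\eta)\ge\frac d{4\Delta}-\eta .
$$

The function $(U\eta)_v$ lies in $[0,2]$ and has drift at least $d_v/(4\Delta)$ as long as $v\in S$ and $\mu<1/4$. This proves the claim.

*Sojourn time below a given weight.* Let $0<\mu_0<x\le1/4$, and let $\kappa$ be the first time at which $\mu=0$ or $\mu\ge x$. Apply the claim at time zero and at each time before $\kappa$ at which a vertex turns mutant. Each such spell at $v$ adds at most $8\Delta/d_v^2$ to the mean of $\int_0^\kappa\mu_t\,dt$. Therefore

$$
\mathbb E^0\int_0^\kappa\mu_t\,dt\le8\Delta\,\mathbb E^0\Big[\mu_0^2+\sum_{0<t<\kappa}(\mu_t-\mu_{t-})^2\Big].
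$$

As in Burkholder (1973), summation by parts shows that the bracket equals

$$
2\mu_{\kappa-}\mu_\kappa-\mu_{\kappa-}^2-2\int_{(0,\kappa]}\mu_{t-}\,d\mu_t .
$$

The integral has mean zero, $\mu_{\kappa-}<x$, and $\mathbb E^0\mu_\kappa=\mu_0$. Hence

$$
\mathbb E^0\int_0^\kappa\mu_t\,dt\le16\Delta x\mu_0. \tag{12}
$$

*Summation over scales.* Let $L$ be the largest mean total sojourn time in the band $x/4\le\mu<x/2$, over all initial states. From a state in the band, (12) bounds the mean sojourn time before $\kappa$ by $32\Delta x$, and $\mu_\kappa>0$ with probability at most $1/2$. So $L\le32\Delta x+L/2$, that is, $L\le64\Delta x$.

A mutant started at $v$ enters the band with probability at most $4/(xd_v)$, by the maximal inequality. Its mean sojourn time there is at most $256\Delta/d_v$. At most $\log_2\Delta$ bands, with $x=1/4,1/8,\dots$, cover all weights in $[1/\Delta,1/8)$. Adding the contributions gives

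$$
\mathbb E^0_v\tau\le\frac{72T+256\Delta\log_2\Delta}{d_v}. \qquad\blacksquare
$$
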